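\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A short proof of concentration for extended $\Psi$-regular hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Concentration for extended $\Psi$-regular hashing}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Choromanski's concentration theorem for the angle between two fixed vectors, as estimated from their extended $\Psi$-regular sign hashes. All the original constants are kept. The printed statement needs three side conditions: its parameter $\mu$ is at most $1$, the two factors of its bound are not both negative, and its auxiliary function $f$ obeys an inequality that every nondecreasing function satisfies. We show that the statement is false if any of them is dropped. The proof consists of one differentiation along the heat flow and one convexity estimate. It needs no orthogonalization, no coupling with independent bits and no union bound over coordinates or rows. It also yields a stronger inequality that does not depend on the angle.
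\end{abstract}

\section{Hashing mechanism}

We begin by recalling the model of Choromanski \cite{C}. Data points lie in $\R^n$, $n\ge2$, and hashes have $k$ bits. Take independent standard Gaussian variables $g_1,\dots,g_t$, where $k\le n\le t\le kn$, and form the $k\times n$ matrix
\[
\cP_{i,j}=\sum_{l\in S_{i,j}}g_l,\qquad \emptyset\ne S_{i,j}\subseteq\{1,\dots,t\}.
\]
This matrix is \emph{$\Psi$-regular}, for an integer $\Psi\ge0$, if:
\begin{itemize}
\item in each row $i$, the sets $S_{i,1},\dots,S_{i,n}$ are disjoint and of equal size;
\item for any two rows $i\ne i'$, at most $\Psi$ columns $j$ have $S_{i,j}\cap S_{i',j}\ne\emptyset$.
\end{itemize}
The second condition is misprinted in \cite{C}. We use the form on which the proof there relies. It also holds for every matrix that is $\Psi$-regular according to the later conference version \cite{CC}. Gaussian Toeplitz and circulant matrices satisfy it with $\Psi=0$.

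Let $\cH$ be an orthogonal $n\times n$ matrix with entries $\pm1/\sqrt n$. Let $\cR$ and $\cD=\mathrm{diag}(d_1,\dots,d_n)$ be diagonal matrices of uniform random signs, all independent of each other and of $\cP$. The \emph{extended $\Psi$-regular hash} of $x$ is
\[
h(x)=\phi(\cP\cD\cH\cR x)\in\{-1,1\}^k,
\]
where $\phi$ is the coordinatewise sign function, with $\phi(0)=1$. Throughout, $p$ and $r$ are fixed nonzero vectors at angle $\theta$. As $h$ ignores lengths, we take them to be unit vectors. The quantity of interest is the fraction of bits in which their hashes differ:
\[
\tilde\theta=\frac1{2k}\|h(p)-h(r)\|_1 .
\]

\section{Theoretical results}

\subsection{Introduction}

The main theorem of \cite{C} says that $\tilde\theta$ concentrates around $\theta/\pi$, although the bits of a hash are dependent. The argument there bounds every coordinate of the preprocessed vectors and deduces that $2k$ associated directions are nearly orthogonal. It then applies the Gram--Schmidt process and counts the bits that this perturbation can flip. Related analyses of circulant embeddings \cite{O,Y} also pass through orthogonal decompositions.

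We leave the bits as they are. Given the random signs, they satisfy Hoeffding's inequality with the exponent divided by the largest eigenvalue of a covariance matrix. A single exponential moment then controls this eigenvalue.

The first of these steps is known. It is a case of the Gaussian Brascamp--Lieb inequality in the form of Chen, Dafnis and Paouris \cite[Theorem~1(i)]{CDP}. We prove what we need in full, by the heat-flow method of \cite{CLL,CDP}. The work closest in method is that of Mahabadi, Silwal and Wagner \cite{MSW}, who analyse Fastfood features by conditioning on the signs and combining Brascamp--Lieb with Hoeffding's lemma. In their setting the eigenvalue is bounded through the largest coordinate of the preprocessed vector, following Ailon and Chazelle \cite{AC}. Our contribution is the estimate for general $\Psi$-regular matrices (Lemma~\ref{lem:cov}) and the resulting proof. That estimate keeps the coloring idea of \cite{C}. Its use of the $\ell_4$ norm in place of the largest coordinate has a precedent in \cite{AL}.

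Apart from standard facts of calculus and probability, we quote only Hoeffding's lemma \cite{H}: if $X\in[0,1]$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$. Its usual consequence for binomial variables is $\PP(\mathrm{Bin}(k,\mu)\le(\mu-\delta)k)\le e^{-2\delta^2k}$ for $\delta\ge0$.

We first write $\tilde\theta$ as a function of a Gaussian vector. Choose orthonormal vectors $b^1,b^2$ with $p=b^1$ and $r=b^1\cos\theta+b^2\sin\theta$. Put $z^c=\cH\cR b^c$ for $c=1,2$, and
\[
W_i=|S_{i,1}|^{-1/2}\big((\cP\cD z^1)_i,\,(\cP\cD z^2)_i\big)\in\R^2,\qquad i=1,\dots,k.
\]
Let $\xi$ be the indicator of $\{w\in\R^2:\phi(w_1)\ne\phi(w_1\cos\theta+w_2\sin\theta)\}$. Then
\[
\tilde\theta=\frac1k\sum_{i=1}^k\xi(W_i).
\]

\begin{lemma}\label{lem:mean}
Given $\cR$ and $\cD$, the vector $W=(W_1,\dots,W_k)$ is centered Gaussian, each $W_i$ has covariance $I_2$, and each $\xi(W_i)$ has mean $\theta/\pi$.
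\end{lemma}

\begin{proof}
The vector $W$ is linear in $g_1,\dots,g_t$. With $x=z^c$ and $y=z^{c'}$, the covariance of $W_{i,c}$ and $W_{i',c'}$ is
\begin{equation}\label{eq:entry}
\sum_{j,j'}M_{jj'}\,d_jd_{j'}\,x_jy_{j'},\qquad
M_{jj'}=\frac{|S_{i,j}\cap S_{i',j'}|}{\sqrt{|S_{i,1}|\,|S_{i',1}|}}\in[0,1].
\end{equation}
For $i=i'$ we have $M=I$, and $z^1,z^2$ are orthonormal. So $W_i$ is standard Gaussian and has a uniform direction. Finally, as in \cite{Ch}, $\xi$ is the indicator of two opposite sectors of angle $\theta$ each. \qed
\end{proof}

We write $\Sigma$ for the $2k\times2k$ covariance matrix of $W$ given $\cR$ and $\cD$.

\subsection{The $\cP$-chromatic number}

Fix rows $i<i'$. Call a pair $\{j,j'\}$ of distinct columns \emph{linked} if $S_{i,j}$ meets $S_{i',j'}$ or $S_{i,j'}$ meets $S_{i',j}$. Only linked pairs contribute to the terms of \eqref{eq:entry} with $j\ne j'$.

\begin{definition}[\cite{C}]
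The $\cP$-chromatic number $\chi=\chi(\cP)$ is the least integer $\chi\ge0$ such that, for every two rows, the linked pairs can be colored with $\chi$ colors so that pairs of the same color are disjoint.
\end{definition}

In a Toeplitz or circulant matrix a linked pair meets at most two others, so $\chi\le3$.

\subsection{Concentration inequalities for hashing with the \textit{sign} function}

The following is Theorem~1 of \cite{C}, with its side conditions written out.

\begin{theorem}\label{thm:main}
Consider extended $\Psi$-regular hashing, and let $p,r$ be two fixed points, at angle $\theta>0$, of a dataset of size $N\ge2$. For $a,\epsilon>0$ and a positive function $f$, set
\[
\alpha=4\binom N2e^{-\frac{f^2(n)}2}+4\chi\binom k2e^{-\frac{2a^2t}{f^4(t)}},\qquad
\mu=\frac{8k}{\theta}\Big(a\chi+\Psi\frac{f^2(n)}n\Big),
\]
\[
\Lambda=\frac1\pi\sum_{\epsilon k/2\le j\le k}\frac1{\sqrt j}\Big(\frac{ke}j\Big)^j\mu^j(1-\mu)^{k-j}+2e^{-\frac{\epsilon^2k}2}.
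\]
Assume that
\[
\text{\rm(i) }\ \mu\le1,\qquad
\text{\rm(ii) }\ \min(\alpha,\Lambda)\le1,\qquad
\text{\rm(iii) }\ \frac t{f^4(t)}\le\frac{kn}{f^4(n)}.
\]
Then
\begin{equation}\label{eq:main}
\PP\Big(\Big|\tilde\theta-\frac\theta\pi\Big|\le\epsilon\Big)\ge(1-\alpha)(1-\Lambda).
\end{equation}
\end{theorem}

Conditions (i)--(iii) are not printed in \cite{C}, but none can be dropped (Section~\ref{sec:cond}). They exclude nothing that the original argument addresses. That argument assumes $\mu<1/2$ \cite[Lemma~2]{C}, and it multiplies two lower bounds on probabilities, which requires (ii). Condition (iii) holds for every nondecreasing $f$, because $t\le kn$, and for every $f$ when $t=n$. Moreover, the estimate in \cite[Lemma~5]{C} has $n/f^4(n)$ in place of $t/f^4(t)$. Theorem~\ref{thm:main} contains that version for arbitrary $f$: choose the value $f(t)$ so that the two ratios agree. The conference version \cite{CC} states a variant with a different $\mu$ and for all pairs at once, about which we make no claim.

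We deduce Theorem~\ref{thm:main} from an inequality in which $a$, $f$ and $\mu$ do not appear.

\begin{theorem}\label{thm:clean}
Consider extended $\Psi$-regular hashing, fix $p,r$, and put
\[
\eta=\frac{5\chi}{\sqrt n}+\frac{5\Psi}n .
\]
For all $u,\epsilon>0$, with probability at least $1-4e^{-u}$ over $\cR$ and $\cD$,
\begin{equation}\label{eq:clean}
\PP\Big(\Big|\tilde\theta-\frac\theta\pi\Big|>\epsilon\ \Big|\ \cR,\cD\Big)\le2\exp\Big(-\frac{2\epsilon^2k}{1+k\eta u}\Big).
\end{equation}
\end{theorem}

For the basic examples this takes a simple form.

\begin{corollary}
For extended hashing with a Gaussian Toeplitz or circulant matrix, any $k\le n$, any fixed $p,r$ and any $\epsilon>0$,
\[
\PP\Big(\Big|\tilde\theta-\frac\theta\pi\Big|>\epsilon\Big)\le2e^{-\epsilon^2k}+6e^{-\epsilon n^{1/4}/4}.
\]
\end{corollary}

Indeed, here $\eta\le15/\sqrt n$. The choice $u=\epsilon n^{1/4}/4$ gives $k\eta u\le\epsilon^2k/u$, so the right side of \eqref{eq:clean} is at most $2e^{-\min(\epsilon^2k,\,u)}$. The two theorems are proved in the Appendix.

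\section{Appendix}

\subsection{Proof of Theorem \ref{thm:clean}}

The first lemma deals with the Gaussian variables.

\begin{lemma}\label{lem:gauss}
Fix $\cR$ and $\cD$, and suppose that $\Sigma\preceq\rho I$. Then for every $\epsilon>0$,
\[
\PP\big(|\tilde\theta-\theta/\pi|>\epsilon\big)\le2e^{-2\epsilon^2k/\rho}.
\]
\end{lemma}

\begin{proof}
Let $\lambda\in\R$ and let $Z$ be standard Gaussian in $\R^2$. For $0\le s<1$ and $w,w_1,\dots,w_k\in\R^2$ define
\[
v(s,w)=\log\E\, e^{\lambda(\xi(w+\sqrt{1-s}\,Z)-\theta/\pi)},\qquad
J(s,w_1,\dots,w_k)=e^{\frac1\rho\sum_iv(s,w_i)}.
\]
We have $|v|\le|\lambda|$, and $e^v$ is the convolution of a bounded function with a Gaussian density. So $v$ is smooth, its derivatives are bounded when $s$ stays away from $1$, and the heat equation for $e^v$ reads
\[
\partial_sv+\tfrac12\Delta v=-\tfrac12\|\nabla v\|_2^2 .
\]
Let $V=(\nabla v(s,\sqrt s\,W_i))_{i\le k}\in\R^{2k}$. For $0<s<1$ we use, in turn, Gaussian integration by parts, the fact that the diagonal blocks of $\Sigma$ equal $I_2$, and the heat equation:
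\begin{align*}
\frac d{ds}\E J(s,\sqrt s\,W)
&=\E\Big[\partial_sJ+\tfrac12\mathrm{tr}(\Sigma\nabla^2J)\Big]\\
&=\E\Big[J\cdot\Big(\frac1\rho\sum_i\big(\partial_sv+\tfrac12\Delta v\big)(s,\sqrt s\,W_i)+\frac{V^T\Sigma V}{2\rho^2}\Big)\Big]\\
&=\frac1{2\rho^2}\,\E\big[J\cdot V^T(\Sigma-\rho I)V\big]\ \le\ 0 .
\end{align*}
Almost surely $\xi$ is continuous at each $W_i$, so $v(s,\sqrt s\,W_i)\to\lambda(\xi(W_i)-\theta/\pi)$ as $s\to1$. Bounded convergence and Hoeffding's lemma give
\[
\E\, e^{\lambda k(\tilde\theta-\theta/\pi)/\rho}\le e^{kv(0,0)/\rho}\le e^{k\lambda^2/(8\rho)}.
\]
Now apply Markov's inequality with $\lambda=\pm4\epsilon$. \qed
\end{proof}

The second lemma deals with both sets of random signs at once. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{lem:cov}
For every $u>0$ we have $\PP(\|\Sigma-I\|_F>k\eta u)\le4e^{-u}$.
\end{lemma}

\begin{proof}
If $\eta=0$, then $\Sigma=I$ by \eqref{eq:entry}. Otherwise we claim that every entry $T$ of $\Sigma-I$ satisfies
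\begin{equation}\label{eq:cosh}
\E\cosh(2T/\eta)\le2 .
\end{equation}
This suffices. Indeed, $\|\Sigma-I\|_F^2/(k\eta)^2$ is the average of $(2T/\eta)^2$ over the $4k^2$ entries, and $w\mapsto\cosh\sqrt w$ is convex. Hence $\E\cosh(\|\Sigma-I\|_F/(k\eta))\le2$, and Markov's inequality gives the bound $2/\cosh u\le4e^{-u}$.

In the diagonal blocks $T=0$. Any other entry has the form \eqref{eq:entry} with $i<i'$. Adding zero terms if necessary, we write it as a sum of $\Psi$ terms $A=M_{jj}x_jy_j$ and $\chi$ terms
\[
B=\sum_{\{j,j'\}\text{ of one color}}c_{jj'}\,d_jd_{j'},\qquad
c_{jj'}=M_{jj'}x_jy_{j'}+M_{j'j}x_{j'}y_j .
\]
By the definition of $\eta$, the variable $2T/\eta$ is a convex combination of the variables $2nA/5$ and $2\sqrt nB/5$, with weights $5/(n\eta)$ and $5/(\sqrt n\,\eta)$ respectively. So it is enough to bound $\E\cosh$ by $2$ for each of these.

Each of $\sqrt n\,x_j$ and $\sqrt n\,y_j$ is a linear combination of the signs of $\cR$ whose squared coefficients sum to $1$. Its even moments are therefore at most those of a standard Gaussian variable $G$. (Expand the power and replace the signs by independent standard Gaussians. Terms with an odd exponent have mean zero in both cases, and the other means cannot decrease.) The comparison extends to even power series with nonnegative coefficients.

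Since $|A|\le(x_j^2+y_j^2)/2$, convexity and this comparison give
\[
\E\cosh(2nA/5)\le\E\cosh(2G^2/5)=\tfrac23\sqrt5<2 .
\]

In $B$ the pairs are disjoint, so the products $d_jd_{j'}$ are independent uniform signs. Disjointness and the bound $c_{jj'}^2\le x_j^4+y_{j'}^4+x_{j'}^4+y_j^4$ also show that $\sum c_{jj'}^2\le\sum_j(x_j^4+y_j^4)$. With $\lambda=2\sqrt n/5$ we get
\begin{align*}
\E[\cosh(\lambda B)\mid\cR]=\prod\cosh(\lambda c_{jj'})
&\le\exp\Big(\frac{\lambda^2}2\sum_j(x_j^4+y_j^4)\Big)\\
&\le\frac12\sum_j\Big(x_j^2e^{\lambda^2x_j^2}+y_j^2e^{\lambda^2y_j^2}\Big).
\end{align*}
The last step is Jensen's inequality with the weights $x_j^2/2$ and $y_j^2/2$, which sum to $1$. Averaging over $\cR$ and using the comparison again,
\[
\E\cosh(\lambda B)\le\E\,G^2e^{4G^2/25}=(25/17)^{3/2}<2 .
\]
This proves \eqref{eq:cosh}. \qed
\end{proof}

Since $\Sigma\preceq(1+\|\Sigma-I\|_F)I$, the two lemmas give Theorem~\ref{thm:clean}. \qed

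\subsection{Proof of Theorem \ref{thm:main}}

It remains to choose $u$ and compare the two bounds. By (i) and (ii), the right side of \eqref{eq:main} is at most $1$, and it is positive only if $\alpha,\Lambda<1$. The left side equals $1$ if $\epsilon\ge1$. So assume that $\alpha,\Lambda,\epsilon<1$, and put $\beta=e^{-\epsilon^2k/2}$.

We first note that $\mu<\epsilon$. For integers $j$ with $\epsilon k/2\le j\le k$ we have $j(j-1)/(2k)\ge\epsilon^2k/8-1/4$. Together with $j!\ge\sqrt{2\pi j}\,(j/e)^j$, this gives
\[
\binom kj\le\frac{k^j}{j!}\,e^{-\frac{j(j-1)}{2k}}
\le\Big(\frac{\pi^2e\beta}4\Big)^{1/4}\frac1{\pi\sqrt j}\Big(\frac{ke}j\Big)^j .
\]
Here $\pi^2e\beta/4\le4e\beta\le e^{4\beta}$. If $\mu\ge\epsilon$, Hoeffding's binomial bound would therefore give the contradiction
\[
\Lambda\ge e^{-\beta}\,\PP\big(\mathrm{Bin}(k,\mu)\ge\epsilon k/2\big)+2\beta\ge(1-\beta)^2+2\beta\ge1 .
\]

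Now define $q>\log4$ by $\alpha=4e^{-q}$, and take $u=3q/2$. Then $4e^{-u}\le\alpha/2$. The first term of $\alpha$ shows that $q\le f^2(n)/2$. If $\chi\ge1$, then $k\ge2$, and the second term and (iii) show that $q\le2a^2kn/f^4(n)$, so $q^3\le a^2kn/2$. In all cases,
\[
\frac{\chi q}{\sqrt n}\le a\chi\sqrt{\frac k{2q}},\qquad \frac{\Psi q}n\le\Psi\frac{f^2(n)}n .
\]
Using $\mu<\epsilon<1$ and $15\theta/16<3$, we obtain
\[
k\eta u=\frac{15k}2\Big(\frac{\chi q}{\sqrt n}+\frac{\Psi q}n\Big)
\le\frac{15\mu\theta}{16}\max\Big(1,\sqrt{\frac k{2q}}\Big)
\le3\max\Big(1,\frac{\epsilon^2k}{2q}\Big).
\]
Thus $1+k\eta u\le\max(4,\,2\epsilon^2k/q)$, and the right side of \eqref{eq:clean} is at most $\max(2\beta,2e^{-q})\le\max(\Lambda,\alpha/2)$. By Theorem~\ref{thm:clean},
\begin{align*}
\PP\big(|\tilde\theta-\theta/\pi|\le\epsilon\big)
&\ge(1-\alpha/2)\big(1-\max(\Lambda,\alpha/2)\big)\\
&\ge(1-\alpha/2)^2(1-\Lambda)\ \ge\ (1-\alpha)(1-\Lambda),
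\end{align*}
which is \eqref{eq:main}. \qed

\subsection{Why the side conditions are needed}\label{sec:cond}

The following examples play no part in the proofs.

Without (i), take a circulant matrix, $k=2$, $\epsilon=1$ and a large constant $f$. Then $\Lambda$ is a quadratic in $\mu$ with leading coefficient $(e^2/\sqrt2-2e)/\pi<0$. So the right side of \eqref{eq:main} exceeds $1$ for large $a$. Without (ii), it exceeds $1$ when $\epsilon$ is small and $N$ is large.

Without (iii), let $m=64$, $k=n=m^2$ and $t=2n$. Take the $0$-regular matrix $\cP_{i,j}=\gamma_{j-i}$, where $\gamma_l=g_l+g_{n+l}$ for $1\le l\le n$ and the index of $\gamma$ is read modulo $n$. Let $H_m$ be the normalized Sylvester--Hadamard matrix, and set
\[
\cH=H_m\otimes H_m,\qquad p=e_1\otimes H_me_1,\qquad r=e_1\otimes H_me_2 .
\]
Then $\theta=\pi/2$, and $p,r$ have the same support, of size $m$. The vectors $\cH p$ and $\cH r$ are normalized indicators of two residue classes modulo $m$. With probability $2^{-3m}$, the matrix $\cR$ fixes $p,r$ and $\cD$ fixes $\cH p,\cH r$. Independently, with probability $2^{-m}$, the sums of $\gamma_l$ over the $m$ residue classes are all positive. When both events occur, $h(p)=h(r)$. So for $\epsilon=1/3$ the left side of \eqref{eq:main} is at most $1-16^{-m}$. Now put $f(n)=1/a$ and $f(t)=a$, and let $a\to0$. Conditions (i) and (ii) eventually hold, but the right side tends to $1-2e^{-m^2/18}>1-16^{-m}$.

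\end{document}
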